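# A Short Proof of the Per-Sample Capacity Lower Bound for Nondispersive Optical Fibers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The per-sample channel of a zero-dispersion optical fiber, with Kerr nonlinearity and distributed white Gaussian noise, is considered under an average power constraint. A theorem of Yousefi and Kschischang states that its capacity is at least $\frac12\log_2\rho-\frac12$ bits, where $\rho$ is the signal-to-noise ratio (SNR). A short, self-contained proof is given of the slightly stronger bound $\frac12\log_2(1+\rho)-\frac12$, for every $\rho>0$ and every value of the nonlinearity parameter. The proof rests on the fact that a half-Gaussian density multiplied by its argument is proportional to a Rayleigh density. This gives the correlation between the input and output amplitudes exactly, and the bound follows by linear estimation. Neither the conditional density of the channel nor a high-SNR approximation is needed.

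**Index Terms.** Information theory, optical fiber, Kerr nonlinearity, half-Gaussian distribution, linear estimation.

## I. Introduction

The Kerr effect couples the signal in an optical fiber to the amplifier noise, and it is not evident that a higher launch power allows more information to be sent. The question can be answered for a single sample of a fiber without dispersion. For this channel, Yousefi and Kschischang [1, Theorem 1] give the bound

$$
\mathcal C\ \ge\ \tfrac12\log\rho-\tfrac12, \tag{1}
$$

where $\mathcal C$ is the capacity under an average power constraint and $\rho$ is the SNR. In particular, $\mathcal C\to\infty$ as $\rho\to\infty$. This paper gives a short proof of (1).

The statistics of the channel were derived by Mecozzi [2] and by Turitsyn *et al.* [3], who also showed that the capacity is unbounded. In [1], the conditional probability density function (PDF) is obtained as a Fourier series with Bessel function coefficients. Its amplitude marginal is that of the intensity-modulated direct-detection (IM/DD) channel $R=|Q_0+Z|$, with $Z$ complex Gaussian. Inequality (1) is then quoted from the literature on that channel. A complete proof therefore has two parts: the reduction to the IM/DD channel, and the bound for that channel.

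The half-Gaussian input and the rate $\frac12\log\rho-\frac12$ for the IM/DD channel go back to Blachman [4] and to Mecozzi and Shtaif [5]. The derivations known to us are asymptotic. One approach replaces the Rician PDF by a Gaussian at high SNR (see [6]). Lapidoth [7] proved the rate rigorously up to an $o(1)$ term (see also [8, Lemma 3]). Since the constant $-\frac12$ is asymptotically exact for the IM/DD channel, there is no fixed margin to absorb such a term, and these arguments do not by themselves give (1) at a specified SNR. Other bounds for the IM/DD channel are developed in [9], [10]. In [11], the half-Gaussian rate for the fiber is evaluated numerically.

We avoid the Rician PDF by estimating the input amplitude linearly from the output amplitude. Bounding mutual information by a linear estimation error is a standard method. It was used for fading channels by Médard [12], and with an estimator based on the received intensity by Pastore [13]. Our contribution is the observation that, for a half-Gaussian amplitude, this error can be found exactly in a few lines and is small enough to give (1) at every SNR.

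In Sec. III, we reduce the fiber to the IM/DD channel. This step is not new. It uses the explicit solution found in [2] and [1, Sec. V], and we include its proof for completeness.

In Sec. IV, we compute the correlation of the two amplitudes and deduce that $\mathcal C\ge\frac12\log(1+\rho)-\frac12$. To the best of our knowledge, this argument and the resulting nonasymptotic bound are new.

## II. Notation

Random variables are written in upper case and their values in lower case, and $j=\sqrt{-1}$. The circularly symmetric complex Gaussian law with second moment $s$ is denoted by $\mathcal N_{\mathbb C}(0,s)$. Expectation, differential entropy and mutual information are denoted by $\mathsf E$, $h$ and $I$. Logarithms are to base two. The textbook facts that we use are stated in the Appendix.

## III. Channel Model

The per-sample channel of [1, Eq. (2)] maps $Q_0\in\mathbb C$ to $Q(\mathcal L)$, where

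$$
dQ=j\gamma|Q|^2Q\,dz+dW,\qquad Q(0)=Q_0,\qquad 0\le z\le\mathcal L. \tag{2}
$$

Here $\mathcal L$ is the fiber length and $\gamma\in\mathbb R$ is the nonlinearity parameter. The noise $W$ is a complex Wiener process independent of $Q_0$: its real and imaginary parts are independent Brownian motions, each with variance $\sigma^2z/2$. The noise is additive and the drift is locally Lipschitz, so $Q_0$ and the path of $W$ determine the solution uniquely.

The capacity under the power constraint $\mathcal P>0$ is

$$
\mathcal C=\sup I\big(Q_0;Q(\mathcal L)\big),
$$

where the supremum is over input densities with $\mathsf E|Q_0|^2\le\mathcal P$. We write

$$
N=\sigma^2\mathcal L>0,\qquad \rho=\mathcal P/N,\qquad R_0=|Q_0|,\qquad R=|Q(\mathcal L)|.
$$

**Lemma 1.** *Given $Q_0=q_0$, the amplitude $R$ has the law of $|q_0+Z|$, where $Z\sim\mathcal N_{\mathbb C}(0,N)$. This law depends only on $|q_0|$.*

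*Proof.* Let $B$ be a process with the same law as $W$, and set

$$
\Theta(z)=\gamma\int_0^z|q_0+B(z')|^2\,dz',\qquad Q(z)=\big(q_0+B(z)\big)e^{j\Theta(z)}.
$$

Since $\Theta$ is continuously differentiable, the product rule has no Itô correction, and

$$
dQ=j\gamma|Q|^2Q\,dz+e^{j\Theta}dB.
$$

By rotation invariance (Appendix, Fact 1), $\int_0^z e^{j\Theta}dB$ has the same law as $W$. Thus $Q$ is the solution of (2) driven by this Wiener process, on all of $[0,\mathcal L]$, and $|Q(\mathcal L)|=|q_0+B(\mathcal L)|$. The last assertion follows from the circular symmetry of $Z=B(\mathcal L)$. ∎

## IV. A Lower Bound on the Capacity

We choose an input whose amplitude $R_0$ has the half-Gaussian density

$$
f(r)=\sqrt{\frac{2}{\pi\mathcal P}}\;e^{-r^2/(2\mathcal P)},\qquad r\ge0, \tag{3}
$$

and whose phase is uniform and independent of $R_0$. From (3) and Lemma 1,

$$
\mathsf ER_0^2=\mathcal P,\qquad h(R_0)=\tfrac12\log\frac{\pi e\mathcal P}{2},\qquad \mathsf ER^2=\mathcal P+N. \tag{4}
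$$

### A. Correlation of the Amplitudes

Only one more moment is needed.

**Lemma 2.** *For the input (3),*

$$
\mathsf E[R_0R]=\sqrt{\mathcal P\,(\mathcal P+N/2)}. \tag{5}
$$

*Proof.* Let $G\sim\mathcal N_{\mathbb C}(0,2\mathcal P)$ be independent of $Z$. Its modulus has the Rayleigh density $g(r)=(r/\mathcal P)e^{-r^2/(2\mathcal P)}$, so

$$
r f(r)=\sqrt{2\mathcal P/\pi}\;g(r).
$$

Using Lemma 1, including the fact that $\mathsf E|q+Z|$ depends only on $|q|$, we obtain

$$
\mathsf E[R_0R]=\int_0^\infty r f(r)\,\mathsf E|r+Z|\,dr=\sqrt{\frac{2\mathcal P}{\pi}}\;\mathsf E|G+Z|.
$$

Now $G+Z\sim\mathcal N_{\mathbb C}(0,2\mathcal P+N)$, so $\mathsf E|G+Z|=\frac12\sqrt{\pi(2\mathcal P+N)}$ by Fact 2. This gives (5). ∎

### B. The Rate of the Half-Gaussian Input

**Theorem 3.** *For every $\gamma\in\mathbb R$ and every $\rho=\mathcal P/(\sigma^2\mathcal L)>0$, the capacity of the per-sample channel (2) satisfies*

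$$
\mathcal C\ \ge\ \tfrac12\log(1+\rho)-\tfrac12. \tag{6}
$$

*In particular, (1) holds and $\mathcal C\to\infty$ as $\rho\to\infty$.*

*Proof.* Use the input (3), and estimate $R_0$ by $aR$, where $a=\mathsf E[R_0R]/\mathsf ER^2$. By (4) and (5), the mean-square error is

$$
D=\mathsf E(R_0-aR)^2=\mathcal P-\frac{\mathcal P(\mathcal P+N/2)}{\mathcal P+N}=\frac{\mathcal P}{2(1+\rho)}.
$$

Conditioning does not increase entropy, and a Gaussian maximizes entropy for a given second moment (Fact 3). Hence

$$
h(R_0\mid R)=h(R_0-aR\mid R)\le h(R_0-aR)\le\tfrac12\log(2\pi eD).
$$

By data processing and (4),

$$
\begin{aligned}
\mathcal C\ \ge\ I(R_0;R)&=h(R_0)-h(R_0\mid R)\\
&\ge\tfrac12\log\frac{\pi e\mathcal P}{2}-\tfrac12\log\frac{\pi e\mathcal P}{1+\rho}
=\tfrac12\log\frac{1+\rho}{2}.
\end{aligned}
$$

This is (6). ∎

Thus the amplitude alone carries at least half the capacity $\log(1+\rho)$ of the linear Gaussian channel, less half a bit, however strong the nonlinearity. The remarks below are not part of the proof.

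*Remark 1 (Units).* In nats, (6) reads $\mathcal C\ge\frac12\ln(1+\rho)-\frac12\ln2$. Since $\ln2<1$, inequality (1) also follows if it is read with natural logarithms.

*Remark 2 (Choice of estimator).* The scaling by $a$ is needed. By (5), the unscaled estimate $R$ has mean-square error

$$
2\mathcal P+N-2\sqrt{\mathcal P(\mathcal P+N/2)}\ >\ N/2,
$$

whereas an error of exactly $N/2$ would give (1). The unscaled estimate therefore falls short of (1) at every SNR.

*Remark 3 (Sharpness).* Under an average power constraint, the IM/DD channel has capacity $\frac12\log\rho-\frac12+o(1)$ as $\rho\to\infty$ [7]. The constant in (6) thus cannot be improved for a receiver that observes only the amplitude. In [1, Sec. VI] it is further argued that, for $\gamma\ne0$ and fixed noise power, the phase adds nothing at high input power. That converse is separate from [1, Theorem 1] and is not treated here.

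## V. Conclusion

We have shown that the per-sample capacity of the zero-dispersion fiber, under an average power constraint, is at least $\frac12\log(1+\rho)-\frac12$ bits at every SNR. This implies the theorem of Yousefi and Kschischang. Circular symmetry is used twice: it removes the nonlinearity from the amplitude channel, and it turns the input-output correlation into the mean of a Rayleigh variable. The Gaussian entropy bound then completes the proof.

## Appendix: Standard Facts

**Fact 1 (Rotation invariance).** If $B$ is a complex Wiener process and $\Theta$ is a real, continuous, adapted process, then $M(z)=\int_0^ze^{j\Theta}dB$ has the same law as $B$.

Indeed, the real and imaginary parts of $M$ are continuous martingales starting at zero, with

$$
dM_1=\cos\Theta\,dB_1-\sin\Theta\,dB_2,\qquad dM_2=\sin\Theta\,dB_1+\cos\Theta\,dB_2.
$$

Each has quadratic variation $\sigma^2z/2$, and their cross variation is zero. By Lévy's characterization [14, Theorem 3.3.16], such martingales are independent Brownian motions.

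**Fact 2 (Rayleigh law).** If $G\sim\mathcal N_{\mathbb C}(0,s)$, then $|G|$ has density $(2r/s)e^{-r^2/s}$ on $r\ge0$, and

$$
\mathsf E|G|=\int_0^\infty\frac{2r^2}{s}\,e^{-r^2/s}\,dr=\tfrac12\sqrt{\pi s}.
$$

**Fact 3 (Maximum entropy).** If a real random variable $X$ has a density and $\mathsf EX^2\le D$, then $h(X)\le\frac12\log(2\pi eD)$ [15, Ch. 8]. The mean of $X$ need not be zero.
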